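# The Price of Staying in the Support: Partial Acceleration for Personalized PageRank and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse algorithms of Martínez-Rubio, Wirth and Pokutta for $\ell_1$-regularized PageRank never use a coordinate outside the support of the solution. We ask how many gradient evaluations this restriction costs. For smooth, strongly convex functions with the $M$-matrix sign pattern and condition number $\kappa$, the answer is $\widetilde\Theta(\kappa^{3/4})$, strictly between the rates of accelerated and plain gradient descent. The upper bound is attained by a simple deterministic algorithm. The lower bound holds for randomized methods in polynomial dimension, and it persists if a small fraction of wrong coordinates is tolerated. We also prove that some dependence on the dimension is unavoidable. Without it the complexity is $\Theta(\kappa)$, and for deterministic methods this is already so for PageRank on weighted graphs.

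## 1 Introduction

*Local graph clustering* looks for a well-connected set of vertices near a seed without reading the whole graph. A standard tool is approximate personalized PageRank [ACL06], which Fountoulakis et al. [FRS+19] recast as an $\ell_1$-regularized quadratic problem. They showed that the proximal gradient method ISTA is local, because its iterates vanish outside the support $S^*$ of the solution. ISTA needs about $\kappa$ gradients, where $\kappa$ is the condition number, and Fountoulakis and Yang [FY22] asked whether locality is compatible with acceleration.

Martínez-Rubio, Wirth and Pokutta [MWP23] responded with two algorithms, CDPR and ASPR, that also stay inside $S^*$. We call such methods *confined*. Their analysis shows that confinement comes from a sign pattern: the problem is posed on the nonnegative orthant, and its Hessian is an $M$-matrix. The number of gradients used by both algorithms grows linearly with $|S^*|$, whereas an unconfined method needs only $O(\sqrt\kappa)$. This suggests a question about the restriction itself:

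> *How much acceleration is available to a first-order method that never leaves the support of the solution?*

**Confinement and Acceleration.** We answer this question for the class of all smooth, strongly convex functions with that sign pattern, that is, the submodular ones. Besides $M$-matrix quadratics, the class contains nonlinear diffusion objectives $\sum_{i\sim j}\phi_{ij}(x_i-x_j)+\sum_i\phi_i(x_i)$ with smooth convex $\phi_{ij}$ and smooth strongly convex $\phi_i$.

We give a confined algorithm that halves the optimality gap with $O(\kappa^{3/4}\log(2\kappa|S^*|))$ gradients. We then prove that in dimension $n\ge\kappa^8$ every confined method needs
$$\Omega\big(\min\{\kappa,\ \kappa^{3/4}\sqrt{\log n}\}\big)$$
gradients to reach constant accuracy. In polynomial dimension the two bounds differ by $O(\sqrt{\log\kappa})$.

**The Role of the Dimension.** Nesterov's rate does not depend on the dimension. By our lower bound, no confined method with a dimension-free guarantee improves on gradient descent. A second construction shows this for deterministic methods on $\ell_1$-regularized PageRank itself, even if only the output has to be supported in $S^*$. Table 1 summarizes the results.

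*Table 1: Gradient queries of confined methods at constant relative accuracy.*

| Result | Objectives | Queries |
|---|---|---|
| ISTA ([FRS+19] and Proposition 2) | submodular | $O(\kappa)$ |
| CDPR [MWP23] | quadratic | $O(\lvert S^*\rvert)$ |
| ASPR [MWP23] | quadratic | $\widetilde O(\lvert S^*\rvert\sqrt\kappa)$ |
| **Theorem 4** | submodular | $O(\kappa^{3/4}\log(2\kappa\lvert S^*\rvert))$ |
| **Theorem 5** (randomized methods) | submodular | $\Omega(\min\{\kappa,\kappa^{3/4}\sqrt{\log n}\})$ |
| **Theorem 9** (deterministic methods, large $n$) | PageRank | $\Omega(\kappa)$ |

### 1.1 Other Related Works

Fountoulakis and Martínez-Rubio [FM26] showed that FISTA can leave $S^*$ and do more work than ISTA. Their lower bound concerns that one algorithm.

The results closest to our upper bound are due to Cui, Wei and Yang [CWY26] and Zhou [Zho26]. For PageRank, they prove that $\widetilde O(\sqrt\kappa)$ safe expansions of an active set suffice, and they solve each restricted problem with a Laplacian solver. Solving these problems by accelerated gradient descent instead gives $\widetilde O(\kappa)$ queries, the same as ISTA. Zhou also gives a deterministic accelerated algorithm, which may update coordinates outside $S^*$. Li et al. [LXYZ26] obtain almost-linear local time for approximate PageRank using idealized linear solves. These algorithms have access to the graph, so our oracle lower bounds do not apply to them. We know of no earlier lower bound that separates confined from unconfined first-order methods.

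Several of our tools are known.

- Safe growth of the support goes back to Chandrasekaran [Cha70], and nonlinear comparison principles to Rheinboldt [Rhe70].
- Rounding an approximate solution down, and using known lower bounds as constraints, are taken from [MWP23].
- Summing orthogonal gradients to obtain acceleration is Nemirovski's argument for subspace methods [NY83]. Orthogonality also underlies the expansion bound of [CWY26].
- Our first lower bound uses smoothing by infimal convolution, as in [GN15], and hidden random partitions, as in lower bounds for submodular optimization [Von13, BS20]. The second uses a resisting oracle [NY83].

### 1.2 Preliminaries

Inequalities between vectors, $\max$, $\min$ and $(\cdot)_+$ are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. A function is *submodular* if $g(\max\{x,y\})+g(\min\{x,y\})\le g(x)+g(y)$. For differentiable $g$ this is equivalent to
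$$x\le y,\quad x_i=y_i\qquad\Longrightarrow\qquad \nabla_ig(x)\ge\nabla_ig(y).\tag{1}$$
For twice differentiable $g$ it means that the off-diagonal entries of the Hessian are nonpositive. Convex functions of $ax_i-bx_j$ with $a,b\ge0$ are submodular. Sums, and partial minimization over a product of intervals, preserve submodularity [Top78].

Let $\mathcal M_n(\alpha,L)$ be the class of $\alpha$-strongly convex, $L$-smooth, submodular functions on $\mathbb R^n$, and let $\kappa=L/\alpha$. For $g$ in this class, write $x^*=\arg\min_{x\ge0}g(x)$, $g^*=g(x^*)$ and $S^*=\operatorname{supp}(x^*)$. We assume $S^*\neq\emptyset$. The optimality conditions are
$$\nabla g(x^*)\ge0,\qquad \nabla_ig(x^*)=0\ \text{ for } i\in S^*.\tag{2}$$
Following [MWP23], coordinates in $S^*$ are *good* and the others are *bad*. An *$\epsilon$-minimizer* is a point $x\ge0$ with $g(x)-g^*\le\epsilon\,(g(0)-g^*)$.

A *method* knows $n,\alpha,L$. It adaptively queries points $x\in\mathbb R^n$, receives $g(x)$ and $\nabla g(x)$ exactly, and finally outputs a point. We make no span assumption and do not bound its computation or the norm of its queries. It *touches* coordinate $i$ if $x_i\ne0$ in some query or in the output. It is *confined* if it touches only good coordinates.

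## 2 Confined Minimization on the Orthant

Consider a weighted undirected graph with adjacency matrix $W$ and degree matrix $D$. Given a teleportation distribution $\mathbf s$ and $\rho>0$, the $\ell_1$-regularized PageRank problem is equivalent [FRS+19, MWP23] to minimizing over $x\ge0$ the function
$$g(x)=\tfrac12\langle x,Qx\rangle+\alpha\langle\rho D^{1/2}\mathbf 1-D^{-1/2}\mathbf s,\,x\rangle,\qquad Q=\alpha I+\tfrac{1-\alpha}2\big(I-D^{-1/2}WD^{-1/2}\big).\tag{3}$$
This function belongs to $\mathcal M_n(\alpha,1)$, and ISTA coincides with projected gradient descent on it.

### 2.1 Accelerated Projected Gradient Descent (APGD)

We use the following standard guarantee; see, for example, [MWP23, Proposition 5].

**Fact 1.** *Let $G$ be smooth and strongly convex with condition number at most $\kappa'$, and let $y^*$ minimize $G$ over a closed convex set $C$. Given $x\in C$ and $\theta\in(0,1/2]$, APGD makes $O(\sqrt{\kappa'}\log(\kappa'/\theta))$ gradient queries, all in $C$, and returns $\bar y\in C$ with $\|\bar y-y^*\|\le\theta\|x-y^*\|$.*

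### 2.2 Geometry of the Problem

The order structure that [MWP23, Proposition 2] establishes for quadratics extends to our class.

**Proposition 2.** *Let $g\in\mathcal M_n(\alpha,L)$ and $x\in\mathbb R^n$.*

1. *If $\nabla_ig(x)\le0$ whenever $x_i>x_i^*$, then $x\le x^*$.*
2. *If $x\ge0$ and $\nabla g(x)\ge0$, then $x^*\le x$.*
3. *If $x\le x^*$, then $x+\frac1L(-\nabla g(x))_+\le x^*$.*

*Proof.* Suppose that $y,z$ satisfy $\nabla_ig(y)\le\nabla_ig(z)$ whenever $y_i>z_i$. Let $u=\min\{y,z\}$. If $y_i>u_i$, then (1) gives $\nabla_ig(u)\ge\nabla_ig(z)\ge\nabla_ig(y)$. Hence
$$\alpha\|y-u\|^2\le\langle\nabla g(y)-\nabla g(u),y-u\rangle\le0,$$
and so $y\le z$. By (2), this applies to $(y,z)=(x,x^*)$ in the first statement and to $(y,z)=(x^*,x)$ in the second.

For the third statement, let $x'$ be $x$ with its $i$-th entry replaced by $x_i^*$. By (1) and (2), $\nabla_ig(x')\ge0$. Smoothness then gives $-\nabla_ig(x)\le L(x_i^*-x_i)$. ∎

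In particular, projected gradient descent started at $0$ is confined on the whole class. It finds an $\epsilon$-minimizer with $O(\kappa\log(1/\epsilon))$ queries.

### 2.3 Algorithmic Intuition

A confined method has two tasks: to discover good coordinates, and to increase the ones it already knows.

Discovery is accelerated automatically. The gradient components that introduce new coordinates in different rounds have disjoint supports, so they are orthogonal. For this reason $O(\sqrt\kappa)$ rounds suffice to halve the gap.

The known coordinates need not be optimized fully in each round. Proximal steps with weight $\lambda$ halve the gap on a fixed subspace in $O(\lambda/\alpha)$ rounds, so $\lambda=\sqrt{\alpha L}$ keeps pace with discovery. Each such step costs $\widetilde O(\sqrt{L/\lambda})=\widetilde O(\kappa^{1/4})$ queries, which gives $\widetilde O(\kappa^{3/4})$ in total. Section 4 shows that no method can avoid multiplying these two costs.

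## 3 Confined Proximal Acceleration

Each round of Algorithm 1 approximates a proximal step on the current support. It then rounds the result down, so that it lies below $x^*$, and takes one gradient step, which may enlarge the support.

> **Algorithm 1: Confined proximal acceleration (CPA)**
>
> **Input:** $g\in\mathcal M_n(\alpha,L)$ and $\epsilon\in(0,1/2]$.
>
> Set $\lambda=\sqrt{\alpha L}$, $\ \zeta=1/(32\kappa)$, $\ J=\lceil11\sqrt\kappa\rceil$ and $x^{(0)}=0$.
>
> For $t=0,1,\dots,J\lceil\log_2(1/\epsilon)\rceil-1$:
>
> 1. $S^{(t)}\gets\operatorname{supp}(x^{(t)})$ and $C^{(t)}\gets\{x\ge x^{(t)}:\operatorname{supp}(x)\subseteq S^{(t)}\}$.
> 2. $r_t\gets\|(-\nabla_{S^{(t)}}g(x^{(t)}))_+\|$, $\quad\theta_t\gets\dfrac{\zeta\lambda}{2L(1+\sqrt{|S^{(t)}|})}$, $\quad\delta_t\gets\theta_tr_t/\lambda$.
> 3. Run APGD from $x^{(t)}$ on $G_t=g+\frac\lambda2\|\cdot-x^{(t)}\|^2$ over $C^{(t)}$, with accuracy $\theta_t$. Call the result $\bar y^{(t)}$.
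> 4. $y^{(t)}\gets\max\{x^{(t)},\ \bar y^{(t)}-\delta_t\mathbf 1\}$.
> 5. $x^{(t+1)}\gets y^{(t)}+\frac1L(-\nabla g(y^{(t)}))_+$.
>
> **Output:** the last iterate.

**Theorem 3.** *The iterates of Algorithm 1 have the following properties.*

1. *$0\le x^{(t)}\le y^{(t)}\le x^{(t+1)}\le x^*$. In particular, the algorithm is confined.*
2. *$g(x^{(t+1)})+\frac1{2L}\|(-\nabla g(y^{(t)}))_+\|^2\le g(y^{(t)})\le g(x^{(t)})$.*
3. *$g(x^{(t+J)})-g^*\le\frac12\big(g(x^{(t)})-g^*\big)$.*

For a quadratic with Hessian $Q$, let $\operatorname{vol}(S^*)=\operatorname{nnz}(Q_{:,S^*})$ and $\widetilde{\operatorname{vol}}(S^*)=\operatorname{nnz}(Q_{S^*,S^*})$, as in [MWP23].

**Theorem 4 (Computational complexities).** *Algorithm 1 outputs an $\epsilon$-minimizer after*
$$O\big(\kappa^{3/4}\log(2\kappa|S^*|)\log(1/\epsilon)\big)$$
*queries. It stores $O(|S^*|)$ numbers, apart from the workspace of the oracle. For quadratics, its running time in the cost model of [MWP23] is $\widetilde O\big(\kappa^{3/4}\,\widetilde{\operatorname{vol}}(S^*)+\sqrt\kappa\operatorname{vol}(S^*)\big)$.*

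## 4 A Matching Lower Bound

The following theorem also covers methods that make some mistakes. Confined methods correspond to $b=1$.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge5120$, and let $n,b$ be positive integers with $n/b\ge\kappa^8$. There is a distribution on $\mathcal M_n(\alpha,L)$ such that every randomized method making at most*
$$c\,\min\big\{\kappa,\ \kappa^{3/4}\sqrt{\log(n/b)}\big\}$$
*queries, with probability at least $0.99$, touches at least $b$ bad coordinates or fails to output a $\frac1{100}$-minimizer.*

The instance has a mechanical description. Many particles are pushed upwards through $T\approx\sqrt\kappa$ gates each. Every gate is a coordinate, which is good exactly when its particle passes it at the optimum. At level $t$, a hidden block of particles has stiff gates. This block holds back a chain of at least about $\kappa^{1/4}$ further blocks by means of ropes, so all higher gates of that chain are bad.

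Static friction makes the undiscovered blocks respond to a query as one rigid body, so a chain is revealed at the rate of one block per query. The chains cannot be explored in parallel either. The next chain can only be found by trying the next gates, and this is unsafe until the current chain is known.

### 4.1 The Hard Instance

By scaling, assume $L=5$. Let $T$ be the largest even integer with $1280T^2\le\kappa$, and set
$$H=256T^2,\qquad \mu=1/H,\qquad a_t=64Tt,\qquad r=\max\Big\{2,\sqrt{\tfrac{48T}{\log_2(n/b)}}\Big\},\qquad \ell=\lfloor T/r\rfloor .$$
Then $\mu\ge\alpha$ and $2\le r\le T$.

**Labels.** The finite labels are the pairs $(t,j)$ with $t\in[T]$ and $0\le j\le\ell$. We identify them, in lexicographic order, with $1,\dots,K$, where $K=T(\ell+1)$. The label $(t,j)$ has *level* $t$, and it is a *head* if $j=0$. One more label, $\infty$, is larger than all the others. Define
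$$\omega_0=r,\qquad\omega_j=(1-1/r)^{j-1}\ \ (j\ge1),\qquad \pi_{(t,j)}=\frac{\omega_j}{32T\sum_{j'=0}^{\ell}\omega_{j'}},\qquad\pi_\infty=\frac{31}{32}.$$
Let $p=\min_k\pi_k$, $M=\lceil H/p\rceil$, $N=bM^3$ and $m_k=N\pi_k$. Then
$$\sum_{k=1}^Km_k=\frac N{32},\qquad m_{(t,0)}=r\,m_{(t,1)},\qquad\sum_{j'\ge j}m_{(t,j')}\le r\,m_{(t,j)}\quad(j\ge1).\tag{4}$$
Each particle $i\in[N]$ independently draws a label $\sigma(i)\sim\pi$. The *blocks* are $B_k=\sigma^{-1}(k)$. We call $\sigma$ *regular* if $m_k/2\le|B_k|\le2m_k$ for all $k\in[K]$. In that case $|B_\infty|\ge15N/16$.

**Objective.** The variables are the heights $h\in\mathbb R^N$ and the gates $v\in\mathbb R^{N\times T}$. For $z=(z_1,\dots,z_K,z_\infty)$, the energy of the ropes and of the friction is
$$\Psi(z)=\sum_{k\in[K]\text{ not a head}}4r\,m_k\,(z_k-z_{k-1}-20r)_+\;+\;\sum_{k\in[K]}m_k|z_k-z_\infty|.$$
We couple it to the heights through
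$$\Phi(h)=\min_{y\in[0,H]^N,\ z\in\mathbb R^{K+1}}\ \frac12\sum_{i}\Big[(h_i-y_i)^2+(y_i-z_{\sigma(i)})^2\Big]+\Psi(z).\tag{5}$$
Clipping all entries of $z$ to $[0,H]$ does not increase this objective. The minimum is therefore attained, with $z\in[0,H]^{K+1}$. Finally, let
$$g(h,v)=\frac\mu2\|(h,v)\|^2-\sum_ih_i+\frac12\sum_{i,t}\Big(\frac{h_i-a_t}{\sqrt T}-v_{i,t}\Big)_+^2+\frac12\sum_t\sum_{i\in B_{(t,0)}}v_{i,t}^2+\Phi(h).\tag{6}$$

**Lemma 6.** *The function (6) has at most $n$ variables. It is submodular, $\mu$-strongly convex and $5$-smooth, and $g(0)-g^*\le NH/2$. If $\sigma$ is regular, then:*

1. *If $\sigma(i)$ has level $t$, then $v^*_{i,t'}=0$ for all $t'>t$.*
2. *If $\sigma(i)=\infty$, then $v^*_{i,t}\ge H/(5\sqrt T)$ for all $t$.*

We reach dimension exactly $n$ by adding dummy terms $\frac\mu2x_i^2$, which play no further role.

### 4.2 What One Query Reveals

Fix $h\in\mathbb R^N$. Given $z_{\sigma(i)}=\xi$, the optimal $y_i$ in (5) is $(h_i+\xi)/2$ clipped to $[0,H]$. After eliminating $y_i$, the $i$-th term has derivative $\psi_i(\xi)$ with respect to $\xi$, where
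$$\psi_i(\xi)=\xi-\operatorname{clip}_{[0,H]}\Big(\frac{h_i+\xi}2\Big).$$
Let $F_k=\sum_{i\in B_k}\psi_i$. However large $h_i$ is, $\psi_i$ has slopes in $[1/2,1]$ and satisfies $|\psi_i|\le H$ on $[0,H]$.

For $s\in[K]$, we say that $h$ is *$s$-balanced* if there is a function $w$ such that
$$|F_k(\xi)-m_kw(\xi)|\le m_k/4\qquad\text{for all }\xi\in[0,H]\text{ and }k\in\{s,\dots,K,\infty\}.\tag{7}$$
Define $\Phi_s$ as in (5), after changing every label larger than $s$ to $\infty$ and deleting the terms of $\Psi$ that contain any of $z_{s+1},\dots,z_K$. The function $\Phi_s$ depends on $\sigma$ only through $B_1,\dots,B_s$.

**Lemma 7.** *If $\sigma$ is regular and $h$ is $s$-balanced, then $\Phi(h)=\Phi_s(h)$ and $\nabla\Phi(h)=\nabla\Phi_s(h)$.*

These identities are exact, so unlimited precision does not help the method. Theorem 5 follows by showing that, with high probability, the $s$-th query is $s$-balanced unless $b$ bad coordinates have already been touched.

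## 5 No Dimension-Free Acceleration for PageRank

For $\log n\ge\sqrt\kappa$, Theorem 5 gives $\Omega(\kappa)$. Its instance relies on friction, which quadratics do not have. For PageRank we instead hide edges between vertices that all previous queries have treated almost identically. The next lemma shows that a small dense perturbation makes such edges exactly invisible.

**Lemma 8.** *Let $U\subseteq\mathbb R^N$ be a subspace with $1\le\dim U\le d$, and let $\zeta>0$. There are a matrix $\Pi$ that fixes $U$ pointwise, and at most $\lceil16d^2/\zeta\rceil^d$ disjoint subsets of $[N]$, called cells, with two properties.*

1. *The cells cover all but at most $N/(8d)$ elements of $[N]$.*
2. *Let $\Lambda$ be the Laplacian of an unweighted graph on $[N]$ of maximum degree at most $2$, each of whose edges lies within a cell. Then every entry of $(I-\Pi)^\top\Lambda(I-\Pi)-\Lambda$ has absolute value at most $6d^2\zeta/N$.*

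**Theorem 9.** *Let $\alpha\le1/49$ and $d=\lfloor(1-\alpha)/(48\alpha)\rfloor$. There is $n=\exp(O(d^2\log 2d))$ such that every deterministic method making fewer than $d$ queries fails on some PageRank instance (3) with $n$ vertices: its output has a nonzero bad coordinate, or it is not a $\frac1{100}$-minimizer. The graph is connected and weighted, has loops, and satisfies $D=I$.*

Thus, at constant accuracy, ISTA is optimal for weighted PageRank among deterministic confined methods whose guarantee depends only on $\alpha$.

## 6 Conclusion

On smooth, strongly convex, submodular objectives, staying in the support changes the optimal exponent of the condition number from $1/2$ to $3/4$. It changes the exponent to $1$ if the guarantee must be independent of the dimension.

Our lower bounds are for constant accuracy, and a factor $\sqrt{\log\kappa}$ remains between Theorems 4 and 5 in polynomial dimension. The instance of Theorem 5 is not quadratic, and we do not claim that $3/4$ is optimal for quadratics in polynomial dimension.

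## A Missing Proofs

### Proof of Theorem 3

Fix $t$, assume inductively that $0\le x^{(t)}\le x^*$, and drop the index $t$. Let $y^*$ minimize $G$ over $C$, and let $d=\|y^*-x\|$. The function $G$ is $\lambda$-strongly convex and $2L$-smooth, and
$$\nabla_iG(y^*)\ge0\ \text{ for } i\in S,\qquad\text{with equality if }y_i^*>x_i.\tag{8}$$
Since $\nabla G(x)=\nabla g(x)$, condition (8) gives
$$r\le\|\nabla G(y^*)-\nabla G(x)\|\le2Ld,\qquad \lambda d^2\le\langle\nabla G(y^*)-\nabla G(x),y^*-x\rangle\le rd .$$
By Fact 1, $\|\bar y-y^*\|\le\theta d\le\delta$. Hence $\bar y-\delta\mathbf 1\le y^*$, and
$$x\le y\le y^*,\qquad\|y-y^*\|\le(1+\sqrt{|S|})\,\delta=\frac{\zeta r}{2L}\le\zeta d.\tag{9}$$

*Property 1.* If $y_i^*>x_i^*$, then $y_i^*>x_i$, and (8) gives $\nabla_ig(y^*)=-\lambda(y_i^*-x_i)<0$. By Proposition 2(1), $y\le y^*\le x^*$. By Proposition 2(3), $x^{(t+1)}\le x^*$, which completes the induction. All queries of round $t$ are supported in $S\subseteq S^*$.

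*Property 2.* The first inequality follows from smoothness. For the second, let $e=\nabla G(y^*)-\nabla G(y)$. By (9), $\|e\|\le2L\zeta d=\alpha d/16$. By (8) and (9),
$$-\nabla_ig(y)\le\lambda(y_i-x_i)+e_i\ \text{ for } i\in S,\qquad\text{with equality if }y_i>x_i.\tag{10}$$
Since $\|y-x\|\ge d/2$ and $\lambda\ge\alpha$, convexity gives
$$g(x)-g(y)\ge\langle-\nabla g(y),y-x\rangle\ge\|y-x\|\big(\lambda\|y-x\|-\|e\|\big)\ge0 .$$

*Property 3.* Fix $s$, and let $u=x^*-x^{(s)}$, $R=\|u\|$ and $\Delta=g(x^{(s)})-g^*$. Strong convexity gives $R^2\le2\Delta/\alpha$. All sums below run over $s\le t<s+J$.

Let $p^{(t)}=(-\nabla g(y^{(t)}))_+$, and let $\nu^{(t)}$ be $p^{(t)}$ with its entries in $S^{(t)}$ set to zero. Then $\nu^{(t)}$ is supported in $S^{(t+1)}\setminus S^{(t)}$. These vectors are therefore pairwise orthogonal, and Property 2 gives
$$\Big\|\sum_t\nu^{(t)}\Big\|^2=\sum_t\|\nu^{(t)}\|^2\le2L\Delta.$$
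By (10), $p^{(t)}\le\lambda(y^{(t)}-x^{(t)})+(e^{(t)})_++\nu^{(t)}$. The proof of Property 1 shows that
$$0\le x^*-y^{(t)}\le u,\qquad \sum_t(y^{(t)}-x^{(t)})\le u,\qquad d_t\le R.$$
Using monotonicity of the objective values, and then convexity,
$$
\begin{aligned}
J\big(g(x^{(s+J)})-g^*\big)&\le\sum_t\langle-\nabla g(y^{(t)}),x^*-y^{(t)}\rangle\le\sum_t\langle p^{(t)},u\rangle\\
&\le\lambda R^2+\frac{J\alpha R^2}{16}+R\sqrt{2L\Delta}\le\Big(4\sqrt\kappa+\frac J8\Big)\Delta\le\frac J2\Delta .\qquad∎
\end{aligned}
$$

### Proof of Theorem 4

The output is an $\epsilon$-minimizer by Theorem 3(3). There are $O(\sqrt\kappa\log(1/\epsilon))$ rounds. Each $G_t$ has condition number at most $2\sqrt\kappa$, and $1/\theta_t=O(\kappa^{3/2}\sqrt{|S^*|})$. By Fact 1, a round takes $O(\kappa^{1/4}\log(2\kappa|S^*|))$ queries.

The algorithm keeps a constant number of vectors, all supported in $S^*$. Only Step 5 needs gradient entries outside $S^{(t)}$. For a quadratic, that step costs $O(\operatorname{vol}(S^*))$, and each APGD iteration costs $O(\widetilde{\operatorname{vol}}(S^*))$. ∎

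### Optimality Conditions for (5)

The next two proofs use the following conditions. After eliminating $y$, a vector $z$ is optimal in (5) if and only if
$$F_k(z_k)+\tau_k-\tau_{k+1}+f_k=0\quad(k\in[K]),\qquad F_\infty(z_\infty)=\sum_{k\in[K]}f_k,\tag{11}$$
for some multipliers of the following form.

- $f_k\in[-m_k,m_k]$ is a subgradient of $m_k|\cdot|$ at $z_k-z_\infty$.
- If $k$ is not a head, then $\tau_k\in[0,4rm_k]$ is a subgradient of $4rm_k(\cdot)_+$ at $z_k-z_{k-1}-20r$.
- If $k$ is a head or $k=K+1$, then $\tau_k=0$.

### Proof of Lemma 6

*Dimension.* We have $\sum_j\omega_j\le2r\le2T$. Since $(1-1/r)^r\ge1/4$ for $r\ge2$, we also have $\omega_j\ge4^{-T/r^2}$. Thus $p\ge4^{-T/r^2}/(64T^2)$ and $M\le2^{15}T^44^{T/r^2}$. By the choice of $T$ and $r$,
$$N(T+1)\le b\,2^{46}T^{13}2^{6T/r^2}\le b\,\kappa^7(n/b)^{1/8}\le n.$$

*Function class.* Every term in (5) is a convex function of a difference of two variables, so $\Phi$ is submodular. It is the Moreau envelope of a closed convex function of $y$. Hence it is convex and $1$-smooth, with $\nabla\Phi(h)=h-y$ for the optimal $y$.

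The third term of (6) is convex and submodular. It is $2$-smooth, because the linear map $(h_i,v_{i,\cdot})\mapsto(h_i/\sqrt T-v_{i,t})_{t\in[T]}$ has squared norm $2$. The fourth term is separable, convex and $1$-smooth. So $g$ is submodular, $\mu$-strongly convex and $(4+\mu)$-smooth. Moreover, $g(0)=0$ and $g\ge\sum_i(\frac\mu2h_i^2-h_i)\ge-NH/2$.

*The minimizer.* For fixed $h$, the optimal gates are
$$v_{i,t}=\frac{(h_i-a_t)_+}{(1+\beta_{\sigma(i),t})\sqrt T},\qquad\text{where }\ \beta_{k,t}=\begin{cases}1+\mu&\text{if }k=(t,0),\\ \mu&\text{otherwise.}\end{cases}\tag{12}$$
Substituting them leaves $\sum_iu_{\sigma(i)}(h_i)+\Phi(h)$, where
$$u_k'(\xi)=\mu\xi-1+\frac1T\sum_t\frac{\beta_{k,t}}{1+\beta_{k,t}}(\xi-a_t)_+ .$$
For $\xi\ge0$ we have
$$u_k'(\xi)\ge-1,\qquad u'_{(t,0)}(\xi)\ge-1+\frac{(\xi-a_t)_+}{2T},\qquad u_\infty'(\xi)\le2\mu\xi-1.\tag{13}$$

Consider the joint problem in $(h,y,z)$. Each $u_k$ decreases on $(-\infty,0]$ and increases on $[H,\infty)$, so clipping all variables to $[0,H]$ does not increase the objective. A constrained minimizer is therefore also an unconstrained minimizer. Stationarity in $h_i$ and $y_i$ gives, for $i\in B_k$,
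$$z_k=h_i^*+2u_k'(h_i^*),\qquad \psi_i(z_k)=z_k-y_i=u_k'(h_i^*).$$
Since $\xi+2u_k'(\xi)$ is strictly increasing, $h_i^*$ takes a common value $\bar h_k$ on $B_k$. Thus (11) holds with $F_k(z_k)=|B_k|\,u_k'(\bar h_k)$.

*Statement 1.* For $j\ge1$, sum (11) over the labels $(t,j),\dots,(t,\ell)$. By regularity, (13) and (4),
$$\tau_{(t,j)}\le\sum_{j'\ge j}\big(|B_{(t,j')}|+m_{(t,j')}\big)\le3r\,m_{(t,j)}<4r\,m_{(t,j)}.$$
The strict inequality forces $z_{(t,j)}\le z_{(t,j-1)}+20r$.

At the head, (11) gives
$$|B_{(t,0)}|\,u'_{(t,0)}(\bar h_{(t,0)})\le3r\,m_{(t,1)}+m_{(t,0)}=4m_{(t,0)},$$
so $u'_{(t,0)}(\bar h_{(t,0)})\le8$. By (13), $\bar h_{(t,0)}\le a_t+18T$, and hence $z_{(t,0)}\le a_t+18T+16$. For every $j$ we obtain
$$\bar h_{(t,j)}\le z_{(t,j)}+2\le a_t+18T+18+20r\ell<a_t+64T.$$
The statement now follows from (12).

*Statement 2.* By (11) and (4), $u_\infty'(\bar h_\infty)\ge-\frac{N/32}{15N/16}=-\frac1{30}$. By (13), $\bar h_\infty\ge29H/60$. Since $a_t\le H/4$, formula (12) gives
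$$v^*_{i,t}\ge\frac{14H}{60(1+\mu)\sqrt T}\ge\frac H{5\sqrt T}.\qquad∎$$

### Proof of Lemma 7

Take a minimizer $(z_1,\dots,z_s,z_\infty)\in[0,H]^{s+1}$ of the problem defining $\Phi_s(h)$. Its multipliers satisfy the first equation of (11) for $k\le s$, with $\tau_{s+1}=0$. They also satisfy
$$\sum_{k>s}F_k(z_\infty)=\sum_{k\le s}f_k,\tag{14}$$
where the left sum includes $k=\infty$.

The right side of (14) has absolute value at most $N/32$, while $\sum_{k>s}m_k\ge31N/32$. So (7) gives $|w(z_\infty)|\le\frac14+\frac1{31}$. Applying (7) again,
$$|F_k(z_\infty)|\le m_k\qquad\text{for all }k\ge s.\tag{15}$$

We also have $F_s(z_s)=-\tau_s-f_s\ge-(4r+1)m_s$. The slopes of $F_s$ are at least $|B_s|/2\ge m_s/4$. Together with (15) for $k=s$, this yields
$$z_\infty-z_s\le4(4r+2)\le20r.\tag{16}$$

For $s<k\le K$, set $z_k=z_\infty$, $\tau_k=0$ and $f_k=-F_k(z_\infty)$. By (15) and (16), these multipliers are valid subgradients, and all deleted terms of $\Psi$ vanish. The equations (11) hold for $k\le s$ as before, for $s<k\le K$ by the choice of $f_k$, and for $\infty$ by (14).

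The extended vector is therefore optimal in (5). It has the same objective value and the same optimal $y$ as in the problem defining $\Phi_s(h)$, which proves both identities. ∎

### Proof of Theorem 5

We may fix the random bits of the method. Since $K/2-1\ge K/4\ge T^2/(4r)$, for small enough $c$ it suffices to treat methods that make $K/2-1$ queries. We regard the output as query number $K/2$. Let $q=bM$.

*An idealized run.* We expose $\sigma$ gradually and maintain a set $P$ of particles, initially empty. In round $s=1,\dots,K/2$ the method proposes a point $(h,v)$. Let $t(s)$ be the level of label $s$. We proceed as follows.

- **(a)** Go through the particles $i\notin P$ that have $v_{i,t}\ne0$ for some $t>t(s)$, one at a time. Add $i$ to $P$ and expose $\sigma(i)$. Call this a *mistake* if $\sigma(i)\le s$. Halt the run as soon as $|P|=q$.
- **(b)** Expose the set $B_s$.
- **(c)** Answer with the value and gradient of $g-\Phi+\Phi_s$ at $(h,v)$.

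The answer depends only on exposed information. This is clear for $\Phi_s$. For the fourth term of (6), we need to know whether $\sigma(i)=(t,0)$ for each pair with $v_{i,t}\ne0$. If $t\le t(s)$, then $B_{(t,0)}$ is exposed. If $t>t(s)$, then $i\in P$.

Consequently, at any moment of round $s$ before step (b), the unexposed labels are conditionally independent. Each has law $\pi$ conditioned on being at least $s$.

*Three unlikely events.* The first is that the run halts in step (a) with fewer than $b$ mistakes. Given the past, each addition to $P$ is a mistake with probability at least $p$. Indeed, either the particle is already known to have a label smaller than $s$, or it has label $s$ with probability at least $\pi_s$. Since $qp\ge bH$, the Chernoff bound shows that this event has probability at most
$$\Pr[\operatorname{Bin}(q,p)<b]\le e^{-H/8}.$$

The second is that, in some round $s$ that passes step (a), the vector $h$ is not $s$-balanced. Condition on everything exposed by the end of that step, and let $U$ be the set of particles whose labels are unexposed. Define
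$$w(\xi)=\frac{\sum_{i\in U}\psi_i(\xi)}{N\sum_{k\ge s}\pi_k},\qquad \Gamma=\frac{Np}{12}.$$
For $k\ge s$, we bound the three sources of error in (7).

- For fixed $\xi\in[0,H]$, the sum $\sum_{i\in U\cap B_k}\psi_i(\xi)$ has mean $m_kw(\xi)$. By Hoeffding's inequality, it deviates by more than $\Gamma$ with probability at most $2\exp(-2\Gamma^2/(NH^2))\le2e^{-M/72}$.
- The set $B_k\setminus U$ lies in $P$, so its contribution to $F_k(\xi)$ has absolute value at most $qH\le \Gamma$.
- The function $F_k-m_kw$ is $N$-Lipschitz. Replacing $\xi$ by the nearest of $12M+1$ equally spaced points of $[0,H]$ changes it by at most $\Gamma$.

Since $3\Gamma\le m_k/4$, condition (7) holds unless one of the Hoeffding bounds fails at a grid point.

The third event is that $\sigma$ is not regular. Each block violates regularity with probability at most $2e^{-Np^2/2}\le2e^{-M/72}$.

We have $p\le1/(32K)$, so $M\ge32KH\ge2^{17}$. A union bound over rounds, labels and grid points shows that the three events have total probability at most $e^{-H/8}+2M^3e^{-M/72}<0.01$.

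*The real run.* Suppose that none of the three events occurs. By Lemma 7 and induction, every point proposed in the idealized run is also proposed in the real run.

If the idealized run halts in step (a), it has made at least $b$ mistakes, on distinct particles. By Lemma 6(1), each mistake touches a bad gate of its particle. So the method touches at least $b$ bad coordinates.

Otherwise, since $t(K/2)=T/2$, the output $\hat x$ has $v_{i,t}=0$ for all $t>T/2$ and all $i\notin P$. Moreover, $|B_\infty\setminus P|\ge15N/16-q>N/2$. If $\hat x$ is feasible, Lemma 6 gives
$$g(\hat x)-g^*\ge\frac\mu2\|\hat x-x^*\|^2>\frac\mu2\cdot\frac N2\cdot\frac T2\cdot\frac{H^2}{25T}=\frac{NH}{200}\ge\frac{g(0)-g^*}{100}.\qquad∎$$

### Proof of Lemma 8

Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose dual functionals have norm one. Apply it to $(U,\|\cdot\|_1)$, and extend the functionals to $\mathbb R^N$ by the Hahn–Banach theorem. We obtain at most $d$ pairs $u_a,w_a$ with $\|u_a\|_1=\|w_a\|_\infty=1$ such that $\Pi=\sum_au_aw_a^\top$ fixes $U$.

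Discard every $i$ with $|u_{a,i}|>8d^2/N$ for some $a$. This discards at most $N/(8d)$ indices. Divide $[-8d^2/N,8d^2/N]^{\dim U}$ into at most $\lceil16d^2/\zeta\rceil^d$ cubes of side at most $\zeta/N$. Group the remaining indices according to the cube containing $(u_{a,i})_a$.

For $\Lambda$ as in the statement, $\|\Lambda u_a\|_\infty\le2\zeta/N$. The entries of $\Lambda\Pi$ and of its transpose are therefore bounded in absolute value by $2d\zeta/N$. Those of
$$\Pi^\top\Lambda\Pi=\sum_{a,a'}\langle u_a,\Lambda u_{a'}\rangle\, w_aw_{a'}^\top$$
are bounded by $2d^2\zeta/N$. Adding the three bounds proves the claim. ∎

### Proof of Theorem 9

The notation in this proof is independent of Section 4. Set
$$\mu=\frac{8\alpha}{1-\alpha},\quad\eta=\frac\mu{12},\quad\zeta=\frac\eta{12d^3},\quad M=\Big\lceil\frac{16d^2}\zeta\Big\rceil^d,\quad b_s=(2M)^{d-s},\quad N=8dMb_0,$$
and let $n=2N$. Then $6\mu d\le1$ and $n=\exp(O(d^2\log2d))$. For $h,v\in\mathbb R^N$, the instance will be
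$$g(h,v)=\frac12\langle h,Ah\rangle+\mu\sum_i\big(h_i^2-h_iv_i+v_i^2-5h_i+v_i\big)+12\mu\sum_{i\in B_0}h_i,$$
where $A=\eta(I-\frac1N\mathbf 1\mathbf 1^\top)+\sum_{s=1}^dA_s$. We may assume that the method makes exactly $d-1$ queries $(h^{(s)},v^{(s)})$.

*The adversary.* Let $V_{-1}=[N]$. Step $0$ takes place before the first query, and step $s\in[d-1]$ takes place on receiving query $s$.

In step $s$, apply Lemma 8 to $U_s=\operatorname{span}\{\mathbf 1,h^{(1)},\dots,h^{(s)}\}$, obtaining $\Pi_s$ and a family of cells. For each cell with at least $b_s$ elements of $V_{s-1}$, put $b_s$ of these elements into $B_s$ and the rest into $V_s$. Then
$$|V_{s-1}\setminus V_s|\le \frac N{8d}+Mb_s\le \frac N{4d},$$
so $|V_{d-1}|\ge3N/4$. After seeing the output $(\hat h,\hat v)$, set $B_d=\{i\}$ for some $i\in V_{d-1}$ with $\hat v_i\ne0$. If there is no such $i$, set $B_d=\emptyset$.

For $s\in[d]$, every element of $B_s$ shares a cell of step $s-1$ with $b_{s-1}\ge2|B_s|$ elements of $B_{s-1}$. As soon as $B_s$ is chosen, join each of its elements to two such elements of $B_{s-1}$, using none of them twice. Let $\Lambda_s$ be the Laplacian of these edges, and set
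$$A_s=(I-\Pi_{s-1})^\top\Lambda_s(I-\Pi_{s-1}).$$
For $s'>s$ we have $A_{s'}h^{(s)}=0$. Query $s$ can therefore be answered exactly from $B_0,A_1,\dots,A_s$.

*The instance is a PageRank problem.* Write $A=\Lambda+E$ with $\Lambda=\sum_s\Lambda_s$. By Lemma 8, $E$ differs from $\eta(I-\frac1N\mathbf 1\mathbf 1^\top)$ by at most $\eta/(2N)$ in each entry. Its off-diagonal entries are thus negative, and
$$\|Eh\|_\infty\le3\eta\|h\|_\infty=\tfrac\mu4\|h\|_\infty.\tag{17}$$
Also $A\mathbf 1=0$, and the graph of $\Lambda$ has maximum degree at most $3$. Hence $\nabla^2g-\mu I$ is the Laplacian of a connected weighted graph with degrees at most $3+3\eta+\mu\le4$. It equals $4(I-W)$ for a symmetric stochastic matrix $W$, and
$$\frac{\nabla^2g}{8+\mu}=\alpha I+\frac{1-\alpha}2(I-W).$$

For large enough $\rho'$, we can write $\nabla g(0)/(8+\mu)=\alpha(\rho'\mathbf 1-\mathbf s')$ with $\mathbf s'>0$. Let $\gamma=\langle\mathbf 1,\mathbf s'\rangle$. Then $g(\gamma x)/(\gamma^2(8+\mu))$ has the form (3), with $D=I$, $\mathbf s=\mathbf s'/\gamma$ and $\rho=\rho'/\gamma$. This rescaling is fixed before the first query. It preserves supports and relative errors, so we may work with $g$.

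*The coordinates $v_i$ in the blocks are bad.* Consider the point with $(h_i,v_i)=(6\mu s,0)$ for $i\in B_s$, $0\le s\le d$, and $(h_i,v_i)=(4,3/2)$ for all other $i$. By (17), $\|Eh\|_\infty\le\mu$. We check that the gradient is nonnegative.

- Outside the blocks, $\nabla_{v_i}g=0$ and $\nabla_{h_i}g\ge\frac32\mu-\mu>0$.
- On $B_s$, we have $\nabla_{v_i}g=\mu(1-6\mu s)\ge0$.
- On $B_s$ with $s\ge1$, in the graph of $\Lambda$, vertex $i$ has two neighbors in $B_{s-1}$ and at most one in $B_{s+1}$. So $(\Lambda h)_i\ge6\mu$, and $\nabla_{h_i}g\ge6\mu-5\mu-\mu=0$.
- On $B_0$, we have $\nabla_{h_i}g\ge-6\mu+12\mu-5\mu-\mu=0$.

By Proposition 2(2), $v_i^*=0$ on every block. If $B_d\ne\emptyset$, the output therefore has a nonzero bad coordinate.

*The other coordinates $v_i$ are large.* Consider the point that is zero on the blocks and has $(h_i,v_i)=(2,1/2)$ elsewhere. Outside the blocks, $\nabla_{v_i}g=0$ and $\nabla_{h_i}g\le-\frac32\mu+\frac12\mu<0$. By Proposition 2(1), $v_i^*\ge1/2$ there.

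If $B_d=\emptyset$, then $\hat v$ vanishes on $V_{d-1}$, which is disjoint from the blocks. A feasible output then has gap at least
$$\frac\mu2\cdot\frac{3N}4\cdot\frac14=\frac{3\mu N}{32}.$$
On the other hand, $h^2-hv+v^2-5h+v\ge-7$ for all real $h,v$, so $g(0)-g^*\le7\mu N$. Since $3/224>1/100$, the output is not a $\frac1{100}$-minimizer. ∎

## B Algorithmic Comparisons

We ignore logarithmic factors in this section. On quadratics, ISTA takes time $\kappa\operatorname{vol}(S^*)$, and Theorem 4 improves this by a factor of at least $\kappa^{1/4}$. ASPR takes time $|S^*|\sqrt\kappa\,\widetilde{\operatorname{vol}}(S^*)+|S^*|\operatorname{vol}(S^*)$. Theorem 4 replaces the first factor $|S^*|$ by $\kappa^{1/4}$ and the second by $\sqrt\kappa$, with the same space. CDPR and ASPR remain preferable for very small supports. For PageRank with access to the graph, the solver-based methods of [CWY26, Zho26] have better running times.

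Finally, in polynomial dimension the cost in Theorem 5 comes from confining the queries. A method that only needs a confined output can run APGD on the whole orthant and round down once, as in (9), using $\widetilde O(\sqrt\kappa)$ queries. That bound hides a factor $\log n$, and Theorem 9 shows that no deterministic method can achieve it independently of $n$.
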